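# Sharp efficiency limits for the minimum weighted covariance determinant estimator at normal scale mixtures

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine how much efficiency can be gained by replacing the zero-one weights of the minimum covariance determinant (MCD) estimator with a fixed function of the ranks of the Mahalanobis distances. Efficiency is computed from the influence function, relative to maximum likelihood, and minimized over all normal scale mixtures whose variances differ by at most a factor $K$. In the limit of large dimension $p$ we find the optimal weights and their efficiencies in closed form. For fixed $p\ge2$ and a fixed positive trimming proportion, the minimal efficiency of the MCD has order $1/K$. The best order that rank weights can reach is $(\log K)^{-(p+4)/p}$ for shape and $K^{-(p+2)/(p+4)}$ for location. For shape this order is attainable with an arbitrarily small loss at the normal distribution. For location there is a trade-off with normal efficiency, which we determine up to constants.

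**Keywords** Robust estimation · rank weights · maximin efficiency · Kantorovich inequality

## 1 Introduction

The MCD estimator of multivariate location and scatter (Rousseeuw 1984) discards a proportion $\alpha$ of the observations and treats the others equally. It has a high breakdown point but a low efficiency. Its asymptotics were developed by Butler et al. (1993), Croux and Haesbroeck (1999) and Cator and Lopuhaä (2012).

Following the regression estimators of Hössjer (1994), Roelant et al. (2009) let the weight of an observation depend on the rank of its Mahalanobis distance. Their minimum weighted covariance determinant (MWCD) estimator keeps the breakdown point of the MCD. They examined one decreasing and one increasing weight function. Neither beats the MCD at the normal distribution, and the largest gains tabulated at $t$-distributions are about 8% for location and 2% for shape. This leaves open whether the gains are small because of these two choices or because of the method.

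At a single known distribution the question is easy, since the likelihood weights can be written as a function of the ranks. We therefore ask what one weight function can guarantee over a class of distributions. This is the maximin efficiency criterion of Gastwirth (1966) and Birnbaum and Laska (1967). Our class consists of all normal scale mixtures with variance ratio at most $K$. For $K=9$ it contains the multivariate versions of the contaminated normal distributions of Tukey (1960).

The possible gain is large, and we find its limits. For $K=9$, $\alpha=0.25$ and $p\to\infty$, the guaranteed shape efficiency can be raised from 0.270 to 0.546 and no further. In every fixed dimension $p\geq2$, its decay in $K$ can be slowed from $1/K$ to a power of $\log K$, and we find the best power.

Efficiency bounds at the normal model are known for S-estimators (Hössjer 1992; Croux et al. 2011). Later work on rank weights includes data-dependent weights in regression (Čížek 2011) and numerical studies of MWCD variants (Kalina 2022). We know of no earlier maximin result for the MWCD. The closest mathematical antecedent is the Kantorovich bound $4K/(K+1)^2$ on the efficiency of least squares with misspecified weights (Tukey 1948; Bloomfield and Watson 1975). Proposition 1 gives two versions of that bound for the case where the order of the variances is known.

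Section 2 defines the criterion. Section 3 solves the problem as $p\to\infty$ and Section 4 treats fixed $p$. Section 5 concludes, and the proofs are in the Appendix.

## 2 The estimator and its minimal efficiency

Let $p\ge2$, $0<\alpha\le1/2$ and $\gamma=1-\alpha$. Let $\mathcal H$ be the set of square integrable functions $h:(0,1)\to[0,\infty)$ that are positive on $(0,\gamma)$ and zero on $(\gamma,1)$. The MWCD estimator of location and shape minimizes
$$\sum_{i=1}^n h\Big(\frac{R_i}{n+1}\Big)(x_i-\mu)^TV^{-1}(x_i-\mu)$$
over $\mu$ and positive definite $V$ with $\det V=1$. Here $R_i$ is the rank of the $i$th squared distance. The MCD corresponds to $h_{\rm MCD}=1_{(0,\gamma]}$. With $Q_0$ the $\chi^2_p$ quantile function, the two choices of Roelant et al. (2009) are
$$h_\downarrow(u)=Q_0(1-u/2),\qquad h_\uparrow(u)=Q_0((1+u)/2),\qquad u\le\gamma .$$

For $K>1$, let $\mathcal F_K$ be the set of distributions of $X=\sqrt S\,Z$, where $Z\sim N_p(0,I_p)$ and $S\in[1,K]$ is independent of $Z$. By affine equivariance this covers any center, shape and overall scale. Put $Y=\|Z\|^2$ and $T=\|X\|^2=SY$. Let $G$ and $Q$ be the distribution and quantile functions of $T$, so that the rank $U=G(T)$ is uniform.

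The density of $X$ has the form $g(\|x\|^2)$, and
$$v(t):=-2g'(t)/g(t)=E[1/S\mid T=t]>0 .$$
Write $w=h\circ G$. The influence functions of Roelant et al. (2009, Proposition 6 and Section 5) give the variances
$$\frac{p\,E[w(T)^2T]}{E[w(T)v(T)T]^2}\qquad\text{and}\qquad\frac{p(p+2)\,E[w(T)^2T^2]}{E[w(T)v(T)T^2]^2}$$
for a location coordinate and an off-diagonal shape element. Replacing $w$ by $v$ gives the variances of the maximum likelihood estimator for known $g$. Put $m(u)=E[Y\mid U=u]$, so that $v(T)T=m(U)$. The efficiencies relative to maximum likelihood are then
$$\mathrm{eff}_\mu(h,F)=\frac{(\int hm)^2}{\int h^2Q\,\int m^2/Q},\qquad \mathrm{eff}_V(h,F)=\frac{(\int hmQ)^2}{\int h^2Q^2\,\int m^2},\tag{1}$$
where integrals without limits are over $(0,1)$. Both are at most 1.

All our results concern the quantities (1). Reading them as ratios of limiting variances requires asymptotic linearity of the estimator. This is known for the MCD and is assumed for the MWCD by Roelant et al. (2009). We do not prove it here.

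**Definition 1** The minimal efficiencies of a weight function $h$ are
$$\mathrm{ME}_\mu(h)=\inf_{F\in\mathcal F_K}\mathrm{eff}_\mu(h,F),\qquad \mathrm{ME}_V(h)=\inf_{F\in\mathcal F_K}\mathrm{eff}_V(h,F).$$

The function $h$ may depend on $p$, $\alpha$ and $K$, but not on the data. At the normal distribution $\Phi$ we have $m=Q=Q_0$, so by the Cauchy–Schwarz inequality the MCD maximizes both efficiencies there.

## 3 Optimal weights in high dimensions

For large $p$, the ratio $T/p$ is close to $S$. The ranks of the distances then reveal the order of the variances. If $\tau$ is the quantile function of $S$, the efficiencies (1) approach
$$\ell_\mu(h,\tau)=\frac{(\int h)^2}{\int h^2\tau\,\int1/\tau},\qquad \ell_V(h,\tau)=\frac{(\int h\tau)^2}{\int h^2\tau^2}.$$
Let $\ell_\mu(h)$ and $\ell_V(h)$ be their infima over non-decreasing $\tau:(0,1)\to[1,K]$.

**Proposition 1** *Let $K>1$ and $0\le\alpha\le1/2$. Let $h\ge0$ be square integrable, zero on $(\gamma,1)$ and not almost everywhere zero.*

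*(a) We have*
$$\ell_V(h)\le L_V:=\frac{2\gamma(K-1)}{(K+1)\log K},$$
*with equality if and only if $h$ is a.e. proportional to $h_V(u)=K^{-u/\gamma}\,1(u\le\gamma)$.*

*(b) Put $s_*=\max\{0,\,1-\sqrt{\alpha K/(K-1)}\}$ and $\kappa=1+(K-1)s_*$. Then*
$$\ell_\mu(h)\le L_\mu:=\begin{cases}\gamma&\text{if }K\gamma\le1,\\[2pt] \dfrac{K}{(K-1)^2}\Big(\log\kappa+1-\dfrac\kappa K\Big)^2&\text{if }K\gamma>1,\end{cases}$$
*with equality if and only if $h$ is a.e. proportional to*
$$h_\mu(u)=\frac{1(u\le\gamma)}{1+(K-1)\min(u,s_*)}.$$

*(c) For the MCD, $\ell_V(h_{\rm MCD})=4\gamma K/(K+1)^2$. If $K\gamma>1$, then $\ell_\mu(h_{\rm MCD})=4\gamma^2K/(K\gamma+1)^2$.*

For $\alpha=0$ the values can be written in terms of the arithmetic, geometric and logarithmic means $\mathsf A,\mathsf G,\mathsf L$ of $1$ and $K$, where $\mathsf L=(K-1)/\log K$. Constant weights give the Kantorovich value $(\mathsf G/\mathsf A)^2$ in both problems. Knowing the order improves it to $(\mathsf G/\mathsf L)^2$ for location and to $\mathsf L/\mathsf A$ for shape.

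The next result shows that these bounds also hold for weight functions that change with $p$ in an arbitrary way.

**Proposition 2** *Fix $K>1$ and $0<\alpha\le1/2$, and let $p\to\infty$. If $h_p\in\mathcal H$ converges in $L^4$ to $h\in\mathcal H$, then $\mathrm{ME}_\mu(h_p)\to\ell_\mu(h)$ and $\mathrm{ME}_V(h_p)\to\ell_V(h)$. Moreover,*
$$\sup_{h\in\mathcal H}\mathrm{ME}_\mu(h)\to L_\mu,\qquad \sup_{h\in\mathcal H}\mathrm{ME}_V(h)\to L_V .$$

Both $h_\downarrow/p$ and $h_\uparrow/p$ tend to $h_{\rm MCD}$ in $L^4$, so in the limit they gain nothing over the MCD. Table 1 shows what $h_\mu$ and $h_V$ gain. These two functions are non-increasing, so the descent property of the C-step in Roelant et al. (2009, Proposition 2) applies to them.

**Table 1** Limits as $p\to\infty$ of the minimal efficiencies of the MCD and of the optimal weights

| $\alpha$ | $K$ | Location, MCD | Location, $h_\mu$ | Shape, MCD | Shape, $h_V$ |
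|---|---|---|---|---|---|
| 0.25 | 9 | 0.337 | 0.580 | 0.270 | 0.546 |
| 0.25 | 25 | 0.144 | 0.400 | 0.111 | 0.430 |
| 0.25 | 100 | 0.039 | 0.199 | 0.029 | 0.319 |
| 0.50 | 9 | 0.298 | 0.438 | 0.180 | 0.364 |
| 0.50 | 25 | 0.137 | 0.324 | 0.074 | 0.287 |
| 0.50 | 100 | 0.038 | 0.171 | 0.020 | 0.213 |

## 4 Fixed dimension

In this section $p\ge2$, $0<\alpha\le1/2$ and $K\ge3$. We write $A\asymp B$ if $A/B$ lies between two positive constants that do not depend on $K$. We start with a class of weight functions that contains $h_{\rm MCD}$, $h_\downarrow$ and $h_\uparrow$.

**Proposition 3** *Let $h\in\mathcal H$ be bounded away from zero on $(0,\gamma)$ and bounded on $[\gamma/4,\gamma]$. Then $\mathrm{ME}_\mu(h)\asymp1/K$ and $\mathrm{ME}_V(h)\asymp1/K$, with constants depending on $p$, $\alpha$ and $h$.*

### 4.1 Shape

For shape, the order $1/K$ is caused by the jump of $h$ at the trimming point. A few observations with large variance can fall just inside the retained set and dominate the estimator. Tapering the weights limits their effect.

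**Proposition 4** *There are constants $c,C>0$, depending only on $\alpha$, such that the following hold.*

*(a) Let $h\in\mathcal H$ be non-increasing with $h(0+)=1$. Suppose that $h(u_K)\le1/K$ for some $u_K\le\gamma$, and that $\log h$ is $\lambda$-Lipschitz on $(0,u_K]$. Then $\mathrm{ME}_V(h)\ge c\,\lambda^{-(p+4)/p}$.*

*(b) Every $h\in\mathcal H$ satisfies $\mathrm{ME}_V(h)\le C(\log K)^{-(p+4)/p}$.*

*In particular, uniformly in $p\ge2$,*
$$\sup_{h\in\mathcal H}\mathrm{ME}_V(h)\asymp \mathrm{ME}_V(h_V)\asymp(\log K)^{-(p+4)/p}.$$

The taper may be short. For fixed $\eta\in(0,\gamma)$, the weights $K^{-(u-\gamma+\eta)_+/\eta}$ on $(0,\gamma]$ have the optimal order by (a), with a constant that also depends on $\eta$. They lie between $1_{(0,\gamma-\eta]}$ and $h_{\rm MCD}$. Hence their normal efficiencies tend to those of the MCD as $\eta\to0$, uniformly in $K$.

A logarithmic rate also does not require knowledge of $K$. By (a), the single function $\exp\{1/\gamma-1/(\gamma-u)\}$ on $(0,\gamma)$ has $\mathrm{ME}_V\ge c(\log K)^{-2(p+4)/p}$ for all $K\ge3$.

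### 4.2 Location

For location, any improvement on the order $1/K$ must be paid for at the normal distribution.

**Proposition 5** *There are constants $c,C>0$, depending only on $p$ and $\alpha$, such that the following hold.*

*(a) Every $h\in\mathcal H$ satisfies*
$$\mathrm{ME}_\mu(h)\le \frac CK\,\mathrm{eff}_\mu(h,\Phi)^{-2/(p+2)} .$$

*(b) Let $K^{-(p+2)/(p+4)}\le\varepsilon\le1$ and $\delta=\frac12\varepsilon^{p/(p+2)}$. Let $h(u)=(u+1/K)^{-1/2}$ on $(0,\delta]$ and $h(u)=1/K$ on $(\delta,\gamma]$. Then*
$$\mathrm{eff}_\mu(h,\Phi)\ge c\,\varepsilon,\qquad \mathrm{ME}_\mu(h)\ge\frac cK\,\varepsilon^{-2/(p+2)} .$$

*In particular, $\sup_{h\in\mathcal H}\mathrm{ME}_\mu(h)\asymp K^{-(p+2)/(p+4)}$.*

## 5 Conclusion

Over normal scale mixtures, rank weights can improve the minimal efficiency of the MCD by a factor that grows without bound with $K$. The weight functions $h_\downarrow$ and $h_\uparrow$ gain at most a constant factor. The optimal weights for $p\to\infty$ are exponential for shape, and hyperbolic followed by a constant piece for location. For fixed $p$ we have found the optimal orders, but not the optimal constants. We have not studied the effect of these weights on contamination bias.

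Letting $K\to\infty$ shows that no weight function in $\mathcal H$ has positive minimal efficiency over all normal scale mixtures. For shape this limitation belongs to the MWCD and not to the estimation problem. The estimator of Tyler (1987) has variance $(p+2)/p$ and hence efficiency $p^2/\int m^2\ge p/(p+2)$ at every such mixture, although its breakdown point is at most $1/p$.

## Appendix

Put $\beta=2/p\le1$, let $G_0$ be the $\chi_p^2$ distribution function, and extend $h$ by zero beyond 1. The constants $c,C$ may change from line to line. They depend only on the quantities allowed in the proposition being proved. In (3)–(6) they depend only on $\alpha$.

We write (1) as $N^2/(DI)$ for location and $N^2/(DJ)$ for shape, where $I=\int m^2/Q$ and $J=\int m^2$. Thus $N=E[h(U)Y]$ for location and $N=E[h(U)TY]$ for shape. Jensen's inequality gives $m(U)^2\le E[Y^2\mid U]$ and $m(U)^2/Q(U)\le E[Y/S\mid U]$. Together with $Y\le T\le KY$ and $\int m=p$, this yields
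$$Q_0\le Q\le KQ_0,\qquad I\le pE[1/S],\qquad p^2\le J\le p(p+2)\le 2p^2.\tag{2}$$

Since $g$ decreases, so does $G(t)/t^{p/2}$. Hence $Q(u)/u^\beta$ is non-decreasing. Also $G_0(t)\le(t/2)^{p/2}/\Gamma(p/2+1)\le(et/p)^{p/2}$, and $Q_0(1-\alpha/2)\le2p/\alpha$ by Markov's inequality. Therefore
$$Q_0(u)\ge cpu^\beta\quad(0<u<1),\qquad Q_0(u)\le Cpu^\beta\quad(u\le1-\alpha/2).\tag{3}$$
For any event $\mathcal E$ and $j=1,2$, it follows that
$$E[Y^j;\mathcal E]\ge\int_0^{P(\mathcal E)}Q_0^j\ge cp^jP(\mathcal E)^{1+j\beta}.\tag{4}$$

Let $F_s$ be the mixture with $P(S=1)=s$ and $P(S=K)=1-s$. The quantile function $\tau_s$ of $S$ is 1 on $(0,s]$ and $K$ on $(s,1)$. The distribution function of $T$ is $G_s(t)=sG_0(t)+(1-s)G_0(t/K)$. We denote its inverse by $q_s$. From $sG_0(t)\le G_s(t)\le s+G_0(t/K)$ we get
$$q_s(u)\le Q_0(u/s)\quad(u<s),\qquad q_s(u)\ge KQ_0(u-s)\quad(u>s).\tag{5}$$
Markov's inequality gives $G_s(t)\ge s-p/t+(1-s)G_0(t/K)$, and hence
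$$q_s(u)\le \frac p{s-u}\quad(u<s),\qquad q_s(u)\le CpK(u-s)^\beta\quad(s+K^{-1/(1+\beta)}\le u\le\gamma).\tag{6}$$
For the second bound, put $\xi=\alpha(u-s)/2$ and $z=(u-s+\xi)/(1-s)$. Then $q_s(u)\le\max\{p/\xi,KQ_0(z)\}$ and $z\le\min\{1-\alpha/2,\,2(u-s)/\alpha\}$. Now use (3) and $1/(u-s)\le K(u-s)^\beta$.

Finally, if $s\ge1/K$ and $t\le1$, then under $F_s$
$$v(t)\ge P(S=1\mid T=t)\ge \frac{se^{-1/2}}{se^{-1/2}+K^{-p/2}}\ge\frac13 .$$
Since $I=E[v(T)^2T]$, we obtain
$$I\ge \tfrac s9\,E[Y;Y\le1]\qquad\text{at }F_s,\ s\ge1/K.\tag{7}$$

**Proof of Proposition 1** It suffices to take the infima over the step functions $\tau_s$, $0\le s\le1$. Indeed, every admissible $\tau$ is a.e. a probability mixture of the $\tau_s$. Since $\int h\tau$ is linear in $\tau$ and $\|h\tau\|_2$ is convex, this settles the shape case. Likewise, $\log\tau$ is a probability mixture of the $\log\tau_s$. By Hölder's inequality, $\log\int h^2\tau+\log\int1/\tau$ is convex in $\log\tau$, which settles the location case. Both infima are attained, by continuity in $s$.

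(a) Put $N(s)=\int h\tau_s$ and $D(s)=\int h^2\tau_s^2$. These functions are positive and absolutely continuous, with
$$N'=-(K-1)h,\quad D'=-(K^2-1)h^2,\quad N(0)=KN(\gamma),\quad D(0)=K^2D(\gamma).$$
Let $\ell=\ell_V(h)$, so that $N^2\ge\ell D$. Then
$$2\log K=(K^2-1)\int_0^\gamma\frac{h^2}{D}\ge\ell(K^2-1)\int_0^\gamma\frac{h^2}{N^2}\ge\frac{\ell(K^2-1)}\gamma\Big(\int_0^\gamma\frac hN\Big)^2 .$$
The last integral equals $\log K/(K-1)$, so $\ell\le L_V$. Equality forces $h/N$ to be constant a.e. on $(0,\gamma)$. Then $N$ and $h$ are proportional to $K^{-u/\gamma}$.

Conversely, for $h=h_V$ and $s\le\gamma$,
$$N(s)=\frac{\gamma(K-1)}{\log K}K^{-s/\gamma},\qquad D(s)=\frac{\gamma(K^2-1)}{2\log K}K^{-2s/\gamma}.$$
Both are constant for $s\ge\gamma$. Thus $N^2/D=L_V$ for all $s$.

(b) Now put $D(s)=\int h^2\tau_s$ and $y(s)=1+(K-1)s$, so that $\int1/\tau_s=y(s)/K$. Suppose first that $K\gamma>1$. The definition of $s_*$ gives
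$$K(\gamma-s_*)=(1-s_*)\kappa.\tag{8}$$
In particular $s_*\le\gamma$, and
$$H:=\int h_\mu=\frac{\log\kappa}{K-1}+\frac{1-s_*}K,\qquad KH^2=L_\mu .$$

Let $\nu$ be Lebesgue measure on $[0,s_*]$ plus a point mass $1-s_*$ at 1. Direct integration gives
$$\int\tau_s(u)\,d\nu(s)=\frac1{h_\mu(u)}\quad(u<\gamma),\qquad\int \frac K{y}\,d\nu=KH.$$
By the Cauchy–Schwarz inequality and the definition of $\ell_\mu(h)$,
$$\Big(\int h\Big)^2\le H\int_0^\gamma\frac{h^2}{h_\mu}=H\int D\,d\nu\le H\,\frac{(\int h)^2}{\ell_\mu(h)}\int\frac Ky\,d\nu .$$
Hence $\ell_\mu(h)\le KH^2$, and equality requires $h\propto h_\mu$.

For $h=h_\mu$ and $s\le s_*$, identity (8) gives $\int_s^\gamma h^2=(1/y(s)-1/K)/(K-1)$. Thus $D(s)=1/y(s)$ on $[0,s_*]$. On $[s_*,\gamma]$, the function $D$ is the tangent at $s_*$ to the convex function $1/y$. On $[\gamma,1]$ it equals $1/K$. So $Dy\le1$ everywhere, and $\ell_\mu(h_\mu)\ge KH^2$.

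For the MCD, $Dy=(K\gamma+1-y)y$ when $s\le\gamma$, and $Dy\le K\gamma$ when $s\ge\gamma$. If $K\gamma\le1$, the maximum is $K\gamma$, so $\ell_\mu(h_{\rm MCD})=\gamma$. Every $h$ not proportional to $h_{\rm MCD}$ has $\ell_\mu(h,\tau_1)<\gamma$. This completes (b).

(c) If $K\gamma>1$, the maximum of $Dy$ above is $(K\gamma+1)^2/4$, attained at $y=(K\gamma+1)/2$. For shape, $(s+K(\gamma-s))^2/(s+K^2(\gamma-s))$ is minimal at $s=K\gamma/(K+1)$. Substitution gives the stated values. ∎

**Proof of Proposition 2** We have $\|Y/p-1\|_4\to0$. Passing to quantile functions and taking conditional expectations are both contractions in $L^4$. Hence
$$\|Q/p-\tau\|_4\le K\|Y/p-1\|_4,\qquad\|m/p-1\|_4\le\|Y/p-1\|_4 .$$
From (2) and $m^2/Q\ge2m/\tau-Q/\tau^2$ we get $I/p-\int1/\tau\to0$. Also $J/p^2\to1$ and $\|mQ/p^2-\tau\|_2\to0$. All these limits are uniform over $\mathcal F_K$. The first assertion follows by Hölder's inequality, since the limiting denominators are bounded away from zero. Applied to $h_\mu$ and $h_V$, it gives the required lower limits for the two suprema.

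For the upper limits, let $j=1$ for location and $j=2$ for shape, and let $\ell$ and $L$ refer to the same case. Fix $\eta\in(0,1/2)$. Given $h\in\mathcal H$, put $\tilde h=h1_{(\eta,1)}$. By Proposition 1 there is an $s$ with $\ell(\tilde h,\tau_s)\le L$. Consider $F_{s'}$ with $s'=(s-\eta)_+$. Then
$$\|\tau_{s'}-\tau_s\|_2\le K\sqrt\eta,\qquad\Big|\int1/\tau_{s'}-\int1/\tau_s\Big|\le\eta.$$

For large $p$ we have $Q_0(\eta)\ge(1-\eta)p$. By (2) and (5), $q_{s'}\ge(1-\eta)p\tau_s$ on $(\eta,1)$, so
$$D\ge(1-\eta)^jp^j\int\tilde h^2\tau_s^j\ge(1-\eta)^jp^j\|\tilde h\|_2^2 .$$
The ranks above $\eta$ contribute to $N$ at most
$$p^j\Big\{\int\tilde h\tau_s^{j-1}+\|\tilde h\|_2\big(K\sqrt\eta+o(1)\big)\Big\}.$$
By the Cauchy–Schwarz inequality, the other ranks contribute at most
$$\big(D\,E[Y^j;U\le\eta]\big)^{1/2}=\big(Dp^j(\eta+o(1))\big)^{1/2}.$$
Thus $\mathrm{eff}(h,F_{s'})^{1/2}\le L^{1/2}+C_K\sqrt\eta+o(1)$ uniformly in $h$, where $C_K$ depends only on $K$. Let $p\to\infty$ and then $\eta\to0$. ∎

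**Proof of Proposition 3** For location, (2) and (4) give $N\ge c$, $D\le CK$ and $I\le p$ at every $F\in\mathcal F_K$. For shape, $N\ge c$ by (4). Monotonicity of $Q$ and the assumptions on $h$ give
$$D\le C\int_0^\gamma Q^2\le CK\,E[TY;U\le\gamma]\le CKN .$$
Both efficiencies are therefore at least $c/K$.

For the upper bounds we may assume that $K$ is large. For location take $F_{\gamma/2}$. Then $N\le\|h\|_2\|Y\|_2$, while $D\ge cK$ by (5) and $I\ge c$ by (7).

For shape take $F_s$ with $s=\gamma-\eta$ and $\eta=K^{-1/(1+2\beta)}\le\gamma/2$. By (3) and (5), $D\ge cK^2\eta^{1+2\beta}=cK$. The event $S=1$ contributes at most $\|h\|_2\|Y^2\|_2$ to $N$. The event $U\le\gamma/4$ contributes at most $C$, because $Y\le T\le Q_0(1/2)$ on it. On the remaining part of $\{U\le\gamma\}$, the weight is bounded and $Y=T/K\le C\eta^\beta$ by (6). That part contributes at most
$$CK\,E[Y^2;Y\le C\eta^\beta]\le CK\eta^{1+2\beta}=C .$$
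Hence $N\le C$ and $\mathrm{eff}_V(h,F_s)\le C/K$. ∎

**Proof of Proposition 4** (a) We have $\lambda u_K\ge\log K\ge1$. Divide $(0,u_K]$ into $k=\lceil\lambda u_K\rceil$ consecutive intervals $B_1,\dots,B_k$ of equal length $b\in[1/(2\lambda),1/\lambda]$. Fix $F\in\mathcal F_K$, and put $W=hQ$ and $w_j=\sup_{B_j}W$. Then $N=E[W(U)Y]$ and $D=\int W^2$.

Since $Q$ is non-decreasing, $W\ge e^{-2}w_j$ on $B_{j+1}$. By (4), $N\ge cpb^{1+\beta}\sum_{j<k}w_j$. The first $k-1$ intervals therefore contribute to $D$ at most
$$b\Big(\sum_{j<k}w_j\Big)^2\le Cp^{-2}b^{-1-2\beta}N^2 .$$

On $B_k$ and beyond we have $h\le e/K$, so $W(U)^2=h(U)S\,W(U)Y\le eW(U)Y$ there. These ranks contribute at most $eN$. Moreover,
$$N\ge e^{-1}E[Y^2;U\in B_1]\ge cp^2b^{1+2\beta}.$$
Altogether $D\le Cp^{-2}b^{-1-2\beta}N^2$. Since $J\le2p^2$ and $1+2\beta=(p+4)/p$, part (a) follows.

(b) Put $a=2\beta\le2$ and $\lambda=\frac18\log K$, and write $\mathrm{ME}_V(h)=M\lambda^{-1-a}$. We must bound $M$. Since efficiencies are at most 1, we may assume that $\lambda>6$. Define
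$$A(s)=\int h(u)(u-s)_+^a\,du,\qquad B(s)=\int h(u)^2(u-s)_+^a\,du,\qquad \Lambda=\int_{3/\lambda}^1h(u)e^{\lambda u}du .$$

*Step 1: the normal distribution.* By (3), the inequality $\mathrm{eff}_V(h,\Phi)\ge M\lambda^{-1-a}$ implies
$$c\sqrt M\lambda^{-(1+a)/2}\sqrt{B(0)}\le A(0)\le C\lambda^{-(1+a)/2}\sqrt{B(0)}+C\lambda^{-a}\Lambda .$$
The second inequality uses Cauchy–Schwarz on $(0,3/\lambda)$ and $(\lambda u)^a\le Ce^{\lambda u}$ elsewhere. Either $M\le C$ and we are done, or
$$\sqrt{B(0)}\le C\lambda^{(1-a)/2}\Lambda.\tag{9}$$
In the latter case we also have
$$\int_{1/\lambda}^1h(u)e^{\lambda u}du\le \Lambda+C\lambda^{(a-1)/2}\sqrt{B(0)}\le C\Lambda.\tag{10}$$

*Step 2: two-point mixtures.* Consider $F_s$ with $1/\lambda\le s\le\gamma$. By (3) and (5), $D\ge cp^2K^2B(s)$. The ranks $u\le s/2$ contribute to $N=E[h(U)T^2/S]$ at most
$$\int_0^{s/2}hq_s^2\le Cp^2s^{-a}A(0)\le Cp^2\lambda^a\sqrt{B(0)} .$$

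For the other ranks put $r=\|h1_{(s/2,1)}\|_2\le C\lambda^{a/2}\sqrt{B(0)}$. The event $S=1$ contributes at most $r\|Y^2\|_2\le Cp^2r$. The event $S=K$ contributes at most $K^{-1}\int_{s/2}^\gamma hq_s^2$. We split this integral into three parts:

- The part $u\le s-K^{-1/2}$ is at most $p^2r$, by (6).
- The part $|u-s|\le K^{-1/2}$ is at most $Cp^2K^{3/4}r$, by (2), (3) and Cauchy–Schwarz.
- The part $u\ge s+K^{-1/2}$ is at most $Cp^2KA(s)$, by (6).

Since $J\ge p^2$ and $K^{-1/4}=e^{-2\lambda}$, the inequality $\mathrm{eff}_V(h,F_s)\ge M\lambda^{-1-a}$ gives
$$c\sqrt M\lambda^{-(1+a)/2}\sqrt{B(s)}\le A(s)+e^{-2\lambda}\lambda^a\sqrt{B(0)}.\tag{11}$$

*Step 3: averaging.* Multiply (11) by $e^{\lambda s}$ and integrate over $1/\lambda\le s\le\gamma$. By Cauchy–Schwarz,
$$\sqrt{B(s)}\ge\lambda^{(1-a)/2}\int_{s+1/\lambda}^{s+2/\lambda}h .$$
By Fubini's theorem, the integrated left side is thus at least $c\sqrt M\lambda^{-1-a}\Lambda$. On the right side, (10) gives
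$$\int_{1/\lambda}^\gamma e^{\lambda s}A(s)\,ds\le\Gamma(1+a)\lambda^{-1-a}\int_{1/\lambda}^1h(u)e^{\lambda u}du\le C\lambda^{-1-a}\Lambda .$$
By (9), the last term of (11) contributes at most $Ce^{-\lambda}\lambda^{(1+a)/2}\Lambda\le C\lambda^{-1-a}\Lambda$. Since $\Lambda>0$, we conclude that $M\le C$.

The final assertion follows by applying (a) to $h_V$, with $u_K=\gamma$ and Lipschitz constant $(\log K)/\gamma$. ∎

**Proof of Proposition 5** (a) Put $N_0=\int hQ_0$, $\varepsilon_0=\mathrm{eff}_\mu(h,\Phi)=N_0^2/(p\int h^2Q_0)$ and $\omega=\mathrm{ME}_\mu(h)$. We may assume that $\omega>0$. Let $\delta=c_0\varepsilon_0^{1/(1+\beta)}$. If the constant $c_0$ is small enough, then $4\delta<\gamma$, and Cauchy–Schwarz with (3) gives
$$\int_0^{4\delta}hQ_0\le N_0/2.\tag{12}$$
If $\delta<1/K$, then $\omega\le\varepsilon_0\le C/K$ and the claim holds. So assume that $\delta\ge1/K$.

Fix $\sigma$ with $\delta\le\sigma<\gamma/4$. We show that some $s\in[\sigma,2\sigma]$ satisfies
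$$N=E[h(U)Y]\le C\sigma^{-\beta}N_0\qquad\text{at }F_s.\tag{13}$$
On the event $S=K$ we have $Y=q_s(U)/K\le Q_0(U)$. On the event $\{S=1,Y\le1\}$ we have $U\ge sG_0(Y)\ge c\sigma Y^{p/2}$, so $Y\le C\sigma^{-\beta}Q_0(U)$. These two events contribute at most $C\sigma^{-\beta}N_0$, for every such $s$.

The remaining contribution is $sE[Yh(G_s(Y));Y>1]$. For fixed $y>1$, the map $s\mapsto G_s(y)$ is affine on $[\sigma,2\sigma]$, with values at least $\sigma G_0(1)$. Its slope is
$$G_0(y)-G_0(y/K)\ge G_0(y/2)-G_0(y/3)\ge ce^{-y/4}.$$
Hence
$$\int_\sigma^{2\sigma}h(G_s(y))\,ds\le Ce^{y/4}\int_{\sigma G_0(1)}^1h\le Ce^{y/4}\sigma^{-\beta}N_0 .$$
Since $s\le2\sigma$ and $E[Ye^{Y/4}]<\infty$, the average of the remaining contribution over $s\in[\sigma,2\sigma]$ is at most $C\sigma^{-\beta}N_0$. This proves (13).

At this $F_s$ we have $I\ge c\sigma$ by (7), and $D\ge cK\int_{4\sigma}^1h^2u^\beta\,du$ by (3) and (5). From $N^2\ge\omega DI$ we obtain
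$$\int_{4\sigma}^1h^2u^\beta\,du\le \frac{CN_0^2}{K\omega\,\sigma^{1+2\beta}} .$$
By Cauchy–Schwarz and (3),
$$\int_{4\sigma}^{\min(8\sigma,\gamma)}hQ_0\le CN_0(K\omega\sigma^\beta)^{-1/2}.$$
Sum this over those $\sigma=\delta,2\delta,4\delta,\dots$ that are below $\gamma/4$, and use (12). The result is $N_0/2\le CN_0(K\omega\delta^\beta)^{-1/2}$, that is, $\omega\le C/(K\delta^\beta)$. This is (a), because $\beta/(1+\beta)=2/(p+2)$.

(b) The range of $\varepsilon$ gives $\delta^{1+2\beta}\ge c/K$ and $\delta\ge1/(2K)$. Fix $F\in\mathcal F_K$, and put $t_0=Q(\delta)$ and $\iota=E[1/S]$. By (2) and (3), $c/K\le t_0\le CK\delta^\beta$. Since $Q(u)\le t_0(u/\delta)^\beta$ for $u\le\delta$,
$$D\le\int_0^\delta\frac{Q(u)}u\,du+\frac pK\le Ct_0 .$$
Also $h\ge(3\delta)^{-1/2}$ on $(0,\delta]$. With (2) and (4), these bounds yield
$$\mathrm{eff}_\mu(h,F)\ge\frac{cN^2}{t_0\iota},\qquad N\ge c\delta^{1/2+\beta}.\tag{14}$$
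At $\Phi$ we have $t_0\iota\le C\delta^\beta$, so $\mathrm{eff}_\mu(h,\Phi)\ge c\delta^{1+\beta}\ge c\varepsilon$. For general $F$ there are two cases.

Suppose that $E[1/S;S>t_0]\ge\iota/2$. Since $p\ge2$, Jensen's inequality gives
$$\delta=E[G_0(t_0/S)]\ge cE[(t_0/S)^{p/2};S>t_0]\ge c(t_0\iota)^{p/2}.$$
So again $t_0\iota\le C\delta^\beta$, and (14) gives $\mathrm{eff}_\mu(h,F)\ge c\delta^{1+\beta}\ge c/(K\delta^\beta)$.

Suppose instead that $E[1/S;S\le t_0]\ge\iota/2$. Since $G_0(y)\le Cy$, we have $G(t)\le Ct\iota$. On the event $\{S\le t_0,Y\le1\}$ it follows that $U\le\delta$ and $U+1/K\le CS\iota$. On this event, therefore, $h(U)\ge c(S\iota)^{-1/2}\ge c\iota^{-1/2}/S$. By independence,
$$N\ge c\iota^{-1/2}E[1/S;S\le t_0]\,E[Y;Y\le1]\ge c\iota^{1/2}.$$
Now (14) gives $\mathrm{eff}_\mu(h,F)\ge c/t_0\ge c/(K\delta^\beta)$. This proves (b).

For the final assertion, insert $\mathrm{ME}_\mu(h)\le\mathrm{eff}_\mu(h,\Phi)$ in (a), and take $\varepsilon=K^{-(p+2)/(p+4)}$ in (b). ∎
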